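# How Slowly a Sparse Quasi-Newton Method Based on Automatic Differentiation Can Converge on a Fixed Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and An proved local superlinear convergence of a unit-step quasi-Newton method that combines exact Hessian–vector products with matrix completion. We show that the sparsity graph limits how far this result can be improved. Take any objective with a Lipschitz Hessian and a nondegenerate minimizer, and any prescribed parameters in the convex Broyden family. If the chordal sparsity graph has a component of diameter $\ell\ge2$, then there are initial data, arbitrarily close to the exact ones, whose error ratios are asymptotic to $ck^{-\ell/(2\ell-2)}$. Conversely, for block diagonal patterns, every run from sufficiently accurate data converges faster than any power of $1/k!$. For each tridiagonal problem in three variables, the worst local rate is exactly $\Theta(1)^k/k!$. The same statements hold for the secant version of the method.

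**Keywords:** sparse quasi-Newton method; matrix completion; automatic differentiation; superlinear convergence; lower bound

**MSC:** 65K05; 90C06; 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where the sparsity pattern of the Hessian is known. Let $x^*$ be a minimizer at which $A=\nabla^2f(x^*)$ is positive definite, and let the Hessian be Lipschitz near $x^*$. We measure an iteration by the ratios

$$q_k=\|x_{k+1}-x^*\|_A/\|x_k-x^*\|_A,\qquad \|x\|_A^2=x^TAx. \tag{2}$$

Yamashita [1] introduced the matrix completion quasi-Newton (MCQN) method. It applies a classical update to the approximate inverse Hessian, keeps the entries in the pattern, and fills in the others by maximizing the determinant. He proved that $q_k\to0$ locally for the DFP update, and Dai and Yamashita [2] extended this to the convex Broyden family. Cao and An [3] replaced the gradient difference by the exact product $\nabla^2f(x_{k+1})(x_{k+1}-x_k)$, computed by automatic differentiation, and reached the same conclusion. These theorems do not state how fast $q_k$ tends to zero.

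More is known for dense updates. Rodomanov and Nesterov [4] and Jin and Mokhtari [5] proved error bounds of the form $(C/k)^{k/2}$. Hessian–vector products in specially selected directions give $\exp(-ck^2)$ or better [6,7], and the adjoint Broyden method has R-order greater than one [8].

The closest negative results known to us are those of Yuan [9] and of Liu, Li and Wen [10], who show that the least Q-order of dense BFGS with exact line search is one. Their examples use a specially designed objective, and they restrict individual steps rather than the accumulated error.

Here the objective is arbitrary and fixed, and we prove three results.

First, if the chordal sparsity graph has a component of diameter $\ell\ge2$, then suitable initial data, as accurate as we like, produce an infinite run with

$$q_k\sim c\,k^{-\ell/(2\ell-2)},\qquad c>0. \tag{3}$$

Thus the method has R-order one on every such problem, including quadratics. All local runs satisfy $\sum q_k^2<\infty$, and (3) shows that no smaller exponent works for all tridiagonal problems.

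Second, the remaining patterns are the block diagonal ones. For these, all local runs satisfy $\sum q_k^p<\infty$ for every $p>0$. Hence the graph alone decides whether runs with $q_k\ge c/k$ exist.

Third, for tridiagonal problems in three variables, all local runs have error at most $C^k/k!$. This matches (3), so the true rate on each of these problems is $(\Theta(1)/k)^k$ rather than $(\Theta(1)/k)^{k/2}$.

Section 2 expands the update and the completion. Section 3 states the algorithm and its basic estimates. The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 concludes.

## 2. The Symmetric Rank-Two Update and Its Completion

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\mathrm{Id}$ for the identity. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

For $H\succ0$, $s^Tw>0$ and $\phi\in[0,1]$, the update used in [3] is

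$$H^{AD}=H-\frac{Hww^TH}{w^THw}+\frac{ss^T}{s^Tw}+\phi vv^T,\qquad v=\sqrt{w^THw}\Big(\frac{s}{s^Tw}-\frac{Hw}{w^THw}\Big). \tag{4}$$

**Lemma 1.** *Let $d=s-Hw$. If $H$, $H^{-1}$, $\|w\|/\|s\|$ and $\|s\|^2/s^Tw$ are bounded, then, uniformly in $\phi$,*

$$H^{AD}-H=\frac{ds^T+sd^T}{s^Tw}-\frac{w^Td}{(s^Tw)^2}ss^T+O\Big(\frac{\|d\|^2}{\|s\|^2}\Big). \tag{5}$$

**Proof.** The two explicit terms are the BFGS correction, which is the case $\phi=1$. The remainder is $-(1-\phi)vv^T$. Substituting $Hw=s-d$ gives $v=(w^THw)^{-1/2}\big(d-\frac{w^Td}{s^Tw}s\big)$. □

Let $F\subseteq\{1,\dots,n\}^2$ be symmetric and contain the diagonal. Let $G$ be its graph, and let $\mathcal L$ be the space of symmetric matrices that vanish outside $F$. For $H\succ0$ and symmetric $W$, define $R_H(W)\in\mathcal L$ by

$$\operatorname{tr}\big(HR_H(W)HY\big)=\operatorname{tr}(WY)\qquad\text{for all }Y\in\mathcal L. \tag{6}$$

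The next lemma is standard; see [11].

**Lemma 2.** *For $X\succ0$ there is a unique positive definite $B=\mathcal B(X)\in\mathcal L$ with*

$$\operatorname{tr}(B^{-1}Y)=\operatorname{tr}(XY)\qquad\text{for all }Y\in\mathcal L. \tag{7}$$

*The matrix $B^{-1}$ has the largest determinant among positive definite matrices that agree with $X$ on $F$. If $H\succ0$, $H^{-1}\in\mathcal L$ and $W$ is small, then, locally uniformly in $H$,*

$$\mathcal B(H+W)=H^{-1}-R_H(W)+O(\|R_H(W)\|^2). \tag{8}$$

**Proof.** The function $\operatorname{tr}(XB)-\ln\det B$ is strictly convex with compact sublevel sets on the positive definite part of $\mathcal L$, and (7) is its optimality condition. Every positive definite completion $X'$ satisfies $\ln\det(BX')\le\operatorname{tr}(BX')-n=0$.

By the inverse function theorem, $\mathcal B$ is an analytic function of the entries of $X$ on $F$. Differentiating (7) shows that its derivative at $H$ is $-R_H$. Since $\|R_H(W)\|\asymp\max_{(i,j)\in F}|W_{ij}|$, we obtain (8). □

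## 3. Algorithm and Related Properties

**Assumption 1.** *The graph $G$ is chordal. The function $f$ has a Lipschitz Hessian near $x^*$, $\nabla f(x^*)=0$, and $A=\nabla^2f(x^*)$ is a positive definite element of $\mathcal L$.*

Thus $F$ is the pattern after any chordal extension. The Lipschitz condition is inequality (32) of [3].

**Algorithm 1** (Cao and An [3]).

- **Step 0.** Choose $x_0$ and $H_0\succ0$ with $B_0=H_0^{-1}\in\mathcal L$. Set $k=0$.
- **Step 1.** Stop if $\nabla f(x_k)=0$. Otherwise set $s_k=-H_k\nabla f(x_k)$ and $x_{k+1}=x_k+s_k$.
- **Step 2.** Form $H_k^{AD}$ from (4) with $H_k$, $s_k$, $w_k=\nabla^2f(x_{k+1})s_k$ and $\phi_k\in[0,1]$.
- **Step 3.** Set $B_{k+1}=\mathcal B(H_k^{AD})$ and $H_{k+1}=B_{k+1}^{-1}$. Increase $k$ and return to Step 1.

All our proofs apply unchanged if $w_k$ is replaced by $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, which gives the method of [1,2].

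From now on $x^*=0$. An infinite run is called *$\tau$-local* if $\|x_0\|\le\tau$ and $\|H_0-A^{-1}\|\le\tau$. For such a run, put

$$Z_k=B_k-A,\quad u_k=\frac{s_k}{\|s_k\|},\quad r_k=\frac{s_{k+1}}{\|s_k\|},\quad \vartheta_k=(2^{-k}\tau)^{1/2},\quad \rho_k=\|r_k\|+\vartheta_k,$$

$$W_k=\frac{r_ku_k^T+u_kr_k^T}{u_k^TAu_k}-\frac{u_k^TAr_k}{(u_k^TAu_k)^2}u_ku_k^T. \tag{9}$$

Like [1–3], we use the function $\psi(X)=\operatorname{tr}X-\ln\det X$ of Byrd and Nocedal [12], but we allow the reference matrix to differ from $A$. For $Y\in\mathcal L$, define

$$V_k(Y)=\psi\big((A+Y)H_k\big)-n+\vartheta_k^2. \tag{10}$$

When $Y$ and $Z_k$ are small, $V_k(Y)\asymp\|Z_k-Y\|^2+\vartheta_k^2$.

**Proposition 1.** *Let Assumption 1 hold. There is $\delta_0>0$ such that, for all sufficiently small $\tau$, every $\tau$-local run satisfies $\|x_k\|\le\vartheta_k^2$, $\|Z_k\|+\rho_k=O(\sqrt\tau)$, and*

$$q_k+\|Z_ku_k\|+\|Z_{k+1}-Z_k\|\le C\rho_k, \tag{11}$$

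$$H_k^{AD}-H_k=W_k+O(\rho_k^2), \tag{12}$$

$$Z_ku_k=Ar_k+O(\sqrt\tau\rho_k),\qquad \operatorname{tr}(Z_kW_k)=\operatorname{tr}\big((AW_k)^2\big)+O(\sqrt\tau\rho_k^2), \tag{13}$$

$$V_{k+1}(Y)\le V_k(Y)-c\rho_k^2+\operatorname{tr}(YW_k)\qquad(Y\in\mathcal L,\ \|Y\|\le\delta_0). \tag{14}$$

*The constants do not depend on $\tau$ or on the run. In particular, $\sum_kq_k^2<\infty$.*

**Proof.** Suppose inductively that $\|x_k\|\le\vartheta_k^2$ and $V_k(0)\le V_0(0)=O(\tau)$. Then $\|Z_k\|=O(\sqrt\tau)$. Since $x_{k+1}=H_kZ_kx_k+O(\|x_k\|^2)$, we have $\|x_{k+1}\|\le\|x_k\|/2$.

Both $w_k$ and $y_k$ equal $As_k+O(\vartheta_k^2\|s_k\|)$, and $B_{k+1}s_{k+1}=B_ks_k-y_k$. With $d_k=s_k-H_kw_k$, it follows that

$$d_k/\|s_k\|=H_kZ_ku_k+O(\vartheta_k^2),\qquad B_{k+1}r_k=Z_ku_k+O(\vartheta_k^2).$$

The first relation and Lemmas 1 and 2 give $\|Z_{k+1}-Z_k\|\le C\|d_k\|/\|s_k\|=O(\sqrt\tau)$. The second then gives $\rho_k=O(\sqrt\tau)$, (11), and the first part of (13). Moreover,

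$$d_k/\|s_k\|=H_kB_{k+1}r_k+O(\vartheta_k^2)=r_k+O(\rho_k^2),$$

so (5) yields (12). The second part of (13) follows from the first and from the identity

$$\operatorname{tr}\big((AW_k)^2\big)=2\frac{r_k^TAr_k}{u_k^TAu_k}-\Big(\frac{u_k^TAr_k}{u_k^TAu_k}\Big)^2\ge\frac{r_k^TAr_k}{u_k^TAu_k}.$$

The completion preserves $\operatorname{tr}((A+Y)H_k^{AD})$ and does not decrease the determinant. Hence, with $D=H_k^{AD}-H_k$,

$$\begin{aligned}V_{k+1}(Y)-V_k(Y)&\le\operatorname{tr}\big((Y-Z_k)D\big)+\tfrac12\operatorname{tr}\big((B_kD)^2\big)+O(\rho_k^3)-\tfrac12\vartheta_k^2\\&=\operatorname{tr}(YW_k)-\tfrac12\operatorname{tr}\big((AW_k)^2\big)-\tfrac12\vartheta_k^2+O\big((\delta_0+\sqrt\tau)\rho_k^2\big).\end{aligned}$$

This proves (14). Taking $Y=0$ closes the induction and gives $\sum\rho_k^2<\infty$. □

## 4. A Lower Bound on the Superlinear Convergence Rate

We construct a run whose steps alternate, approximately, between two coordinate axes that are far apart in $G$. The update then mainly corrects the entry that couples these two coordinates, and the completion discards that entry.

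A vertex is *simplicial* if its neighbors form a clique. The following fact is known, and we include a proof.

**Lemma 3.** *A connected chordal graph of diameter $\ell\ge2$ has two simplicial vertices at distance $\ell$.*

**Proof.** Let $i,j$ be at distance $\ell$, and let $D$ be the ball of radius $\ell-2$ about $j$. In the subgraph of vertices at distance $\ell$ from $j$, let $U$ be the component containing $i$. Let $T$ be the set of neighbors of $U$ outside $U$.

The sets $U$ and $D$ are connected, no edge joins them, and every vertex of $T$ has a neighbor in each. Two nonadjacent vertices of $T$ would therefore lie on a chordless cycle of length at least four. So $T$ is a clique.

A chordal graph is complete or has two nonadjacent simplicial vertices [13]. Hence the graph induced on $U\cup T$ has a simplicial vertex in $U$, which is simplicial in the whole graph. Replace $i$ by this vertex, and repeat the argument with $i$ and $j$ exchanged. □

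The next lemma is a form of the Lyapunov–Perron argument.

**Lemma 4.** *Let $\mathcal K_k=\prod_{j=1}^m\mathcal K_k^j$, $k\ge0$, be products of nonempty compact convex sets in fixed Euclidean spaces. Let $\Phi_k=(\Phi_k^j)_j$ be continuous on $\mathcal K_k$. Suppose that each $j$ is of one of two types:*

*(i) for every $k$, $\Phi_k^j(\mathcal K_k)\subseteq\mathcal K_{k+1}^j$;*

*(ii) for every $k$ there is an invertible linear map $T_k^j$ such that $\chi^j+(T_k^j)^{-1}(y-\Phi_k^j(\chi))\in\mathcal K_k^j$ for all $\chi\in\mathcal K_k$ and $y\in\mathcal K_{k+1}^j$.*

*Then there are $\chi_k\in\mathcal K_k$ with $\chi_{k+1}=\Phi_k(\chi_k)$ for all $k$.*

**Proof.** Define a continuous self-map of $\prod_k\mathcal K_k$ as follows. For type (i), keep $\chi_0^j$ and replace $\chi_{k+1}^j$ by $\Phi_k^j(\chi_k)$. For type (ii), replace $\chi_k^j$ by $\chi_k^j+(T_k^j)^{-1}(\chi_{k+1}^j-\Phi_k^j(\chi_k))$. The Schauder–Tychonoff theorem gives a fixed point, which is the required sequence. □

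Let $1$ and $2$ be nonadjacent simplicial vertices, and put $J=\{1,2\}$ and $I=\{3,\dots,n\}$. For $Z\in\mathcal L$ with $Z_{II}$ invertible, write the Schur complement as

$$S(Z)=Z_{JJ}-Z_{JI}Z_{II}^{-1}Z_{IJ}=\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}.$$

**Proposition 2.** *Let Assumption 1 hold, and prescribe $\{\phi_k\}\subset[0,1]$. Let $Z_\infty\in\mathcal L$ vanish in rows $1$ and $2$, with $(Z_\infty)_{II}$ invertible and $B_\infty=A+Z_\infty\succ0$. Suppose that*

$$\gamma(Z_\infty+Y)=P(Y)+O(\|Y\|^{\ell+1})\qquad(Y\in\mathcal L), \tag{15}$$

*where $P\ne0$ is a homogeneous polynomial of degree $\ell\ge2$. Then there are infinite runs of Algorithm 1, with $(x_0,B_0)$ arbitrarily close to $(x^*,B_\infty)$, that converge to $x^*$ and satisfy (3).*

**Proof.** The algorithm and the ratios (2) are invariant under diagonal scaling of the variables. We may therefore assume $A_{11}=A_{22}=1$.

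*Step 1: coordinates for the matrix.* Put $H_\infty=B_\infty^{-1}$ and $R=R_{H_\infty}$. Give $\mathcal L$ the inner product $\langle X,Y\rangle=\operatorname{tr}(H_\infty XH_\infty Y)$, and take gradients on $\mathcal L$ with respect to it. For $Z$ near $Z_\infty$, let

$$N=(n_1,n_2)=\begin{pmatrix}\mathrm{Id}\\-Z_{II}^{-1}Z_{IJ}\end{pmatrix}.$$

Then $ZN=\binom S0$ and $n_i=e_i+O(\|Z-Z_\infty\|)$. The derivative of $S$ in the direction $Y$ is $N^TYN$.

For $i\in J$, the matrix $E_i=Ae_ie_i^TA$ lies in $\mathcal L$ because $i$ is simplicial. Also $H_\infty Ae_i=e_i$. Thus (6) gives

$$R(e_ie_i^T)=E_i,\qquad R(n_1n_2^T+n_2n_1^T)=2\nabla\gamma(Z). \tag{16}$$

The orthogonal complement of $E_1,E_2$ is $\mathcal L_0=\{Y\in\mathcal L:Y_{11}=Y_{22}=0\}$. Since $A_{JJ}=\mathrm{Id}$, we have the orthogonal decomposition

$$Z-Z_\infty=z+Z_{11}E_1+Z_{22}E_2,\qquad z\in\mathcal L_0.$$

As $(\alpha,\beta)=(Z_{11},Z_{22})+O(\|Z-Z_\infty\|^2)$, the triple $(z,\alpha,\beta)$ is a system of analytic coordinates near $Z_\infty$.

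The polynomial $P$ does not involve $Y_{11}$ or $Y_{22}$, and it changes sign when row and column $1$ are negated. Its maximum $\kappa$ on the unit sphere of $\mathcal L_0$ is therefore positive. Let $z^\circ$ be a maximizer, and let $\Gamma$ be the gradient of $P^2|_{\mathcal L_0}$. By the Lagrange condition and Euler's identity,

$$\Gamma(z^\circ)=\omega z^\circ,\qquad \omega=2\ell\kappa^2.$$

The operator $Q=\Gamma'(z^\circ)$ is symmetric. Fix $\nu\in(1,3/2)$ such that $\nu\omega$ is not one of its eigenvalues $Q_j$. For a small $t_0>0$, define

$$t_{k+1}=t_k-\omega t_k^{2\ell-1}.$$

Then $t_k\downarrow0$ and $t_{k+1}^{2-2\ell}-t_k^{2-2\ell}\to(2\ell-2)\omega$. Hence $t_k\sim((2\ell-2)\omega k)^{-1/(2\ell-2)}$.

*Step 2: coordinates for the step.* Write $B=A+Z$ and $H=B^{-1}$. We use $(Z,s)$ as the state of the algorithm, since $\nabla f(x)=-Bs$ determines $x$ continuously near $0$. Put

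$$\xi=s_J,\qquad \xi'=(N^TBN)^{-1}S\xi,\qquad h=Zs-BN\xi'.$$

Then $N^Th=0$. Because $Z_{II}$ is invertible, $(\xi,h_I)$ are linear coordinates for $s$.

At an even index $k$, write $t=t_k$ and

$$z=tz^\circ+\varepsilon,\qquad(\alpha,\beta)=\kappa t^\ell(a,b),\qquad \xi=\sigma(1,\theta)^T,\qquad h_I=\sigma\zeta. \tag{17}$$

At an odd index, exchange $\alpha$ with $\beta$ and $\xi_1$ with $\xi_2$.

Let $\varepsilon_j$ be the coordinates of $\varepsilon$ in an orthonormal eigenbasis of $Q$. Define the norm $|(a,\theta)|_*=(a^2+a\theta+2\theta^2)^{1/2}$, and put $\delta=t^{\ell-5/4}$. Let $\mathcal K_k$ be given by

$$|\varepsilon_j|\le t^\nu,\quad |(a,\theta)|_*\le\delta,\quad |b|\le t^{\ell-9/8},\quad \|\zeta\|\le t^{2\ell-1/2},\quad \underline\sigma_k\le\sigma\le t^{2\ell}, \tag{18}$$

where $\underline\sigma_0=t_0^{2\ell}$ and $\underline\sigma_{k+1}=t_k^{\ell+1}\underline\sigma_k$. Let $\Phi_k$ be iteration $k$ of the algorithm in these coordinates.

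*Step 3: one iteration.* By symmetry we take $k$ even, and we mark new values by $+$. All estimates are uniform on $\mathcal K_k$ and in $\phi_k$ as $t\to0$. Since $\ell\ge2$, both $\delta^2$ and $t\delta$ are $O(t^{\ell-1})$. Also $t^{\ell-1}$ and $b$ are $o(\delta)$.

We have $Z-Z_\infty=z+O(t^2)$. As $\gamma$ is analytic, (15) gives

$$\gamma=P(z)+O(t^{\ell+1})=\kappa t^\ell(1+o(1)),\qquad \nabla\gamma=\nabla P(z)+O(t^\ell)=O(t^{\ell-1}).$$

The diagonal entries of $N^TBN$ are $1+O(t)$. Since $B\in\mathcal L$, its off-diagonal entry is $\langle\nabla\gamma,B\rangle=O(t^{\ell-1})$.

Divide the vectors $s,s^+,w,y,d,\xi,\xi',h$ by $\sigma$, which does not affect (4). Then $S\xi=(\alpha+\gamma\theta,\gamma+\beta\theta)^T$, and so

$$\xi_1'=\alpha+\gamma\theta+O(t^{2\ell-1}),\qquad \xi_2'=\gamma+O(t^{\ell+1}). \tag{19}$$

From $N^Th=0$ we get $h=\binom0\zeta+O(t^{2\ell})$, and hence $Zs=O(t^\ell)$. The vector $s-N\xi$ vanishes on $J$ and satisfies $Z_{II}(s-N\xi)_I=(Zs)_I$. Thus $s=N\xi+O(t^\ell)$.

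The bound on $\sigma$ shows that both $w$ and $y$ equal $As+O(t^{2\ell})$. Consequently,

$$w=BN\xi+O(t^\ell),\qquad d=HZs+O(t^{2\ell})=N\xi'+Hh+O(t^{2\ell}). \tag{20}$$

It follows that $s^Tw=1+O(t)$ and

$$w^Td=\xi^TS\xi+O(t^{2\ell-1/2})=\alpha+2\gamma\theta+O(t^{2\ell-1}).$$

Lemma 1 now gives

$$H^{AD}-H=N\Omega N^T+O(t^{2\ell-1/2}),\qquad \Omega=\frac{\xi'\xi^T+\xi\xi'^T}{s^Tw}-\frac{w^Td}{(s^Tw)^2}\xi\xi^T.$$

By (19),

$$\Omega_{11}=\alpha+O(t^{2\ell-1}),\qquad\Omega_{22}=2\gamma\theta+O(t^{2\ell-1}),\qquad\Omega_{12}=\gamma+O(t^{\ell+1}). \tag{21}$$

The diagonal entries of $\Omega$ are $O(t^\ell\delta)$, and $t\cdot t^\ell\delta=t^{2\ell-1/4}$. Also $R_H=(\mathrm{Id}+O(t))R$. Therefore (8) and (16) yield

$$Z^+-Z=-\Omega_{11}E_1-\Omega_{22}E_2-2P(z)\nabla P(z)+O(t^{2\ell-1/2})=O(t^\ell\delta). \tag{22}$$

Projecting (22) onto $\mathcal L_0$ gives $z^+=z-\Gamma(z)+O(t^{2\ell-1/2})$, where

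$$\Gamma(z)=\omega t^{2\ell-1}z^\circ+t^{2\ell-2}Q\varepsilon+O(t^{2\ell-3+2\nu}).$$

The increments of $\alpha,\beta$ differ from those of $Z_{11},Z_{22}$ by $O(t\|Z^+-Z\|)$. So (21) and (22) give

$$\alpha^+=O(t^{2\ell-1}),\qquad\beta^+=\beta-2\gamma\theta+O(t^{2\ell-1}).$$

The next step is $s^+=H^+(Bs-y)=N\xi'+Hh+O(t^{2\ell})$. In particular, $s_J^+=\xi'+O(t^{2\ell-1/2})$. Since $s^+$, $S(Z^+)$ and $Z^+-Z$ are all $O(t^\ell)$,

$$h_I^+=(Zs^+)_I+O(t^{2\ell})=M\zeta+O(t^{2\ell}),\qquad M=(Z_\infty)_{II}(H_\infty)_{II}.$$

The matrix $M$ is invertible. Recalling that the two vertices exchange roles and that $1<\nu<3/2$, we obtain

$$\begin{aligned}\varepsilon_j^+&=(1-Q_jt^{2\ell-2})\varepsilon_j+o(t^{2\ell-2+\nu}),\\(a^+,\theta^+)&=(-2\theta,\ a+\theta)+o(\delta),\\ b^+&=O(t^{\ell-1}),\\ \zeta^+&=(\kappa t^\ell)^{-1}\big(M\zeta+o(t^{2\ell-1/2})\big),\\ \sigma^+&=\kappa t^\ell(1+o(1))\,\sigma.\end{aligned} \tag{23}$$

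In particular, $\Phi_k$ is defined and continuous on $\mathcal K_k$ when $t_0$ is small.

*Step 4: an infinite orbit.* We check the conditions of Lemma 4 for small $t_0$. For type (ii), we use the linear parts displayed in (23).

- The coordinates $b$ and $\sigma$ are of type (i).
- The coordinate $\zeta$ is of type (ii), because the inverse of its linear part is $O(t^\ell)$.
- The pair $(a,\theta)$ is of type (ii), because $|(-2\theta,a+\theta)|_*=\sqrt2\,|(a,\theta)|_*$.
- We have $t_{k+1}^\nu=t^\nu\big(1-(\nu\omega+o(1))t^{2\ell-2}\big)$. So $\varepsilon_j$ is of type (i) if $Q_j>\nu\omega$ and of type (ii) if $Q_j<\nu\omega$.

Hence some run satisfies (18) for all $k$. Its initial data tend to $(0,B_\infty)$ as $t_0\to0$.

Along this run, $\nabla f(x_k)=-B_ks_k$ gives $x_k=-\sigma_k(e_i+o(1))$, where $i$ alternates between $1$ and $2$. Thus $\|x_k\|_A\sim\sigma_k$ and $q_k\sim\kappa t_k^\ell$, which is (3). □

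**Theorem 1.** *Let Assumption 1 hold, let $G$ have a component of diameter $\ell\ge2$, and prescribe $\{\phi_k\}\subset[0,1]$. For every $\tau>0$ there is a $\tau$-local run of Algorithm 1 such that, for some $c>0$,*

$$q_k\sim c\,k^{-\ell/(2\ell-2)},\qquad\text{and hence}\qquad\|x_k-x^*\|^{1/k}\asymp k^{-\ell/(2\ell-2)}.$$

**Proof.** By Lemma 3, we may label two simplicial vertices at distance $\ell$ as $1$ and $2$. Take $Z_\infty=\eta\operatorname{diag}(0,0,1,\dots,1)$, with $\eta>0$ so small that $\|B_\infty^{-1}-A^{-1}\|<\tau$. Then

$$\gamma(Z_\infty+Y)=\sum_{j\ge0}(-\eta)^{-j-1}\,Y_{1I}(Y_{II})^jY_{I2}.$$

The term of degree $j+2$ is a sum over the walks of length $j+2$ from $1$ to $2$ through $I$, with loops allowed. It vanishes for $j+2<\ell$ and is a nonzero polynomial for $j+2=\ell$. So (15) holds, and Proposition 2 applies. □

**Remark 1.** For a band pattern of half-bandwidth $m$ with $1\le m\le n-2$, we have $\ell=\lceil(n-1)/m\rceil$. For a tridiagonal pattern, the exponent is $(n-1)/(2n-4)$. Given $0<p<2$, every tridiagonal problem with $n\ge1+2/(2-p)$ therefore has local runs with $\sum q_k^p=\infty$.

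**Remark 2.** The intermediate matrix satisfies the tangent condition $H_k^{AD}w_k=s_k$ exactly. Nevertheless, (20) and (22) show that on these runs

$$\|s_k-H_{k+1}w_k\|\,/\,\|s_k-H_kw_k\|\to1.$$

In the limit, the completion undoes the entire reduction of this residual.

**Remark 3.** Proposition 2 can give slower runs than Theorem 1. Let $G$ be a star on $n\ge4$ vertices with center $3$. Then $\gamma=-Z_{13}Z_{23}Z_{44}\cdots Z_{nn}/\det Z_{II}$. At $Z_\infty=\eta\big(e_3e_4^T+e_4e_3^T+\sum_{j\ge5}e_je_j^T\big)$, this function vanishes to order three. Arrowhead patterns therefore admit $q_k\sim ck^{-3/4}$, although their diameter is two.

## 5. Upper Bounds on the Superlinear Convergence Rate

In this section Assumption 1 holds, and all runs are $\tau$-local with $\tau$ small. Constants do not depend on $\tau$ or on the run.

Order the eigenvalues of a symmetric matrix so that $|\lambda_1|\le\dots\le|\lambda_n|$. Put $\mu_m(k)=|\lambda_m(Z_k)|+\vartheta_k$ and $\mu_{n+1}=\infty$. By (11), for $m\le n$,

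$$\mu_1(k)\le C\rho_k,\qquad|\mu_m(k+1)-\mu_m(k)|\le C\rho_k,\qquad\|Z_kr_k\|\le C\rho_k(\rho_k+\rho_{k+1}). \tag{24}$$

Fix $p\in(0,1]$. We argue by induction on the number of small eigenvalues, using the following property.

**$(P_m)$** *There are $K\ge1$ and $C$ such that $\sum_{k=i}^j\rho_k^p\le C\bar\rho^{\,p}$ whenever $\rho_k\le\bar\rho$ on $[i,j]$ and $\mu_{m+1}(i)\ge K\bar\rho$.*

By (24), $(P_0)$ holds vacuously for large $K$. Since $p\le1$, the conclusion of $(P_m)$ also gives $\sum_{k=i}^j\rho_k\le C\bar\rho$.

**Lemma 5.** *Suppose that $(P_{m-1})$ holds. With sums taken over any interval $[i,j]$:*

*(a) $\sum\rho_k\mu_m(k)\le C\big(\mu_m(i)^2+\sum\rho_k^2\big)$;*

*(b) if $\mu_m(k)\ge\mu>0$ on $[i,j]$, then $\sum\rho_k^p\le C\mu^p\big(1+\mu^{-2}\sum\rho_k^2\big)$.*

**Proof.** (a) Cut $[i,j]$ into consecutive pieces. The piece that starts at $i'$ ends at the first $k'\ge i'$ with $\rho_{k'}>\mu_m(i')/K$, or at $j$ if there is none.

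By $(P_{m-1})$, the $\rho_k$ in the piece other than $\rho_{k'}$ sum to at most $C\mu_m(i')$. By (24), $\mu_m(k)\le C\mu_m(i')$ throughout the piece. A piece that ends at such a $k'$ therefore contributes at most $C\rho_{k'}^2$, and it leaves $\mu_m(k'+1)\le C\rho_{k'}$. A final piece without such a $k'$ contributes at most $C\mu_m(i')^2$, where either $i'=i$ or $\mu_m(i')\le C\rho_{i'-1}$.

(b) There are at most $K^2\mu^{-2}\sum\rho_k^2$ indices with $\rho_k>\mu/K$, and each satisfies $\rho_k^p\le C\mu^{p-2}\rho_k^2$. Remove them and apply $(P_{m-1})$ to each remaining interval. □

We also use a second subdivision, into *halving pieces* for $\mu_m$. The piece that starts at $i'$ continues as long as $\mu_m(k)\ge\mu_m(i')/2$. The starting values of successive pieces thus decrease by a factor of at least two.

Let $\Sigma_m=\{Y\in\mathcal L:\dim\ker Y\ge m\}$.

**Lemma 6.** *Suppose that $(P_{m-1})$ holds, and let $C_0>0$. There are $\delta_1>0$ and $C$ with the following property. Let $0<\Lambda\le\mu_{m+1}(i)$ be finite, and suppose that*

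$$\operatorname{dist}(Z,\Sigma_m)\le C_0|\lambda_m(Z)| \tag{25}$$

*for all $Z\in\mathcal L$ with $\|Z-Z_i\|\le\Lambda$. If $\mu_m(i)\le\delta_1\Lambda$ and $\rho_k\le\delta_1\Lambda$ on $[i,j+1]$, then $\sum_{k=i}^j\rho_k^p\le C\mu_m(i)^p$.*

*If (25) holds on all of $\mathcal L$, then $(P_m)$ holds.*

**Proof.** Assume for the moment that $\|Z_k-Z_i\|\le\delta\Lambda$ on $[i,j]$, where $\delta\ge\delta_1$ is small. Then $\mu_m(k)\le2\delta\Lambda$ and, if $m<n$, $|\lambda_{m+1}(Z_k)|\ge\Lambda/2$.

Let $Y_k$ minimize $V_k$ on $\{Y\in\Sigma_m:\|Y\|\le\delta_0\}$, and put $\Psi_k=V_k(Y_k)$. Since $0\in\Sigma_m$, a point of $\Sigma_m$ nearest to $Z_k$ has norm at most $2\|Z_k\|\le\delta_0$. Hence (25) gives

$$\Psi_k\le C\mu_m(k)^2,\qquad\|Y_k-Z_k\|\le C\mu_m(k).$$

For small $\delta$, all nonzero eigenvalues of $Y_k$ thus have modulus at least $\Lambda/4$. This implies $|x^TY_ky|\le4\|Y_kx\|\|Y_ky\|/\Lambda$ for all $x,y$. By (11) and (24),

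$$\|Y_ku_k\|\le C(\rho_k+\mu_m(k))\le C\delta\Lambda,\qquad\|Y_kr_k\|\le C\delta\Lambda\rho_k.$$

Using (9) and (14), we obtain

$$\Psi_{k+1}\le V_{k+1}(Y_k)\le\Psi_k-c\rho_k^2+C\delta\rho_k(\rho_k+\mu_m(k)).$$

Sum this inequality, apply Lemma 5(a), and fix $\delta$ small. The result is $\sum_{k=i'}^j\rho_k^2\le C\mu_m(i')^2$ for every $i'\in[i,j]$. By Lemma 5(b), a halving piece that starts at $i'$ has $\sum\rho_k^p\le C\mu_m(i')^p$. Summing over the pieces proves the asserted bound, with a constant independent of $\delta_1$.

That bound implies $\|Z_{j+1}-Z_i\|\le C\delta_1\Lambda\le\delta\Lambda$ if $\delta_1$ is small. Induction on $j$ therefore removes the temporary assumption.

For the last statement, let $K$ be the constant in $(P_{m-1})$. Suppose that $\rho_k\le\bar\rho$ on $[i,j]$ and $\mu_{m+1}(i)\ge\Lambda:=K\bar\rho/\delta_1$. If $\mu_m(i)\ge K\bar\rho$, use $(P_{m-1})$. Otherwise apply the first statement on $[i,j-1]$ and add $\rho_j^p\le\bar\rho^{\,p}$. □

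Since $Z-\lambda_1(Z)\mathrm{Id}\in\Sigma_1$, property $(P_1)$ holds for every pattern.

**Theorem 2.** *Let Assumption 1 hold, and let every component of $G$ be complete. For sufficiently small $\tau$, every $\tau$-local run satisfies $\sum_kq_k^p<\infty$ for all $p>0$, and*

$$\|x_k-x^*\|_A\le(C_p/k)^{k/p}\,\|x_0-x^*\|_A\qquad(k\ge1).$$

**Proof.** Every $Z\in\mathcal L$ has an eigenbasis compatible with its diagonal blocks. Setting $\lambda_1,\dots,\lambda_m$ to zero therefore keeps it in $\mathcal L$, so (25) holds on $\mathcal L$ with $C_0=1$. Lemma 6 gives $(P_n)$ by induction. Taking $\bar\rho=\sup_k\rho_k$ proves summability for $p\le1$, and hence for all $p>0$. The error bound follows from the arithmetic–geometric mean inequality. □

Now let $n=3$, and let $\mathcal L$ consist of the tridiagonal matrices. Since $A_{13}=0$, there is a matrix $T$ with $T^TAT=\mathrm{Id}$ whose first and third columns are multiples of $e_1$ and $e_3$. The map $Y\mapsto T^TYT$ preserves $\mathcal L$. By (4) and (7), the algorithm is invariant under this change of variables, so we assume $A=\mathrm{Id}$.

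We take $p=1/2$. The bound (25) fails for $m=2$ near multiples of $e_2e_2^T$, and the next lemma takes its place.

**Lemma 7.** *Given $C_*\ge1$, there are $\delta_2>0$ and $C$ such that the following holds for small $\tau$. If $\Lambda\le\mu_3(k)\le C_*\Lambda$ and $\rho_k\le\delta_2\Lambda$ on $[i,j+2]$, and $\mu_2(i)\le\delta_2\Lambda$, then*

$$\sum_{k=i}^j\rho_k^2\le C\Lambda\,\mu_2(i).$$

**Proof.** We will fix a small $\delta$, and then choose $\delta_2\le\delta^2$ and $\tau\le\delta^2$. Write

$$Z_k=\begin{pmatrix}Z_{11}&a&0\\a&\eta&b\\0&b&Z_{33}\end{pmatrix}.$$

Call $k$ *inner* if $|Z_{11}|$, $|Z_{33}|$ and $\mu_2(k)$ are all at most $\delta^2\Lambda$. Let $l$ be the first index of $[i,j]$ that is not inner, or $l=j+1$ if there is none.

*Step 1: estimates at an inner index.* Let $i\le k<l$. We drop the index $k$ and write $\mu=\mu_2(k)$. Every $2\times2$ minor of $Z$ has modulus at most $|\lambda_2\lambda_3|$. It follows that $a,b=O(\delta\Lambda)$ and $|\eta|\asymp\Lambda$, and that

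$$\alpha=Z_{11}-a^2/\eta,\qquad\beta=Z_{33}-b^2/\eta,\qquad\gamma=-ab/\eta$$

are $O(\mu)$. These numbers are the corner entries of $Z-Ze_2e_2^TZ/\eta$, whose other entries vanish.

By (13), (24) and the spectral decomposition of $Z$,

$$\|r\|^2\le r^TZu+C\delta\rho^2\le|\lambda_2|\rho+\frac{\|Zr\|\|Zu\|}{|\lambda_3|}+C\delta\rho^2\le|\lambda_2|\rho+C\delta\rho^2.$$

Hence $\rho_k\le C\mu_2(k)$. The same calculation applies at $k+1$, where $|\lambda_3|\asymp\Lambda$ still holds. With (24), this gives $\rho_k+\rho_{k+1}\le C\mu$. Therefore

$$ZW=O(\rho\mu),\qquad ZWZ=O(\rho\mu^2).$$

Write $\approx$ for equality up to $O(\delta\rho\mu)$. By (13),

$$\alpha W_{11}+2\gamma W_{13}+\beta W_{33}=\operatorname{tr}(ZW)-(ZWZ)_{22}/\eta\approx\operatorname{tr}(W^2). \tag{26}$$

From $(ZW)_{23}=aW_{13}+\eta W_{23}+bW_{33}$, we also get

$$W_{23}=O(\delta\rho),\qquad bW_{23}\approx\gamma W_{13}-(b^2/\eta)W_{33}. \tag{27}$$

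*Step 2: a potential function.* Define

$$\Psi=\alpha^2+\beta^2+2\vartheta^2+2\min\big\{a^2(1+2\alpha/\eta),\ b^2(1+2\beta/\eta)\big\}.$$

By symmetry, suppose that the second expression attains the minimum at $k$. Then $b^2/|\eta|\le2|\gamma|=O(\mu)$.

Let $\Delta$ denote the increment from $k$ to $k+1$. Since $H=\mathrm{Id}+O(\delta)$, (8) and (12) give $\Delta Z=-W+O(\delta\rho)$ on the entries in $F$. Thus

$$\Delta\alpha=-W_{11}+O(\delta\rho),\qquad\Delta\beta=-W_{33}+O(\delta\rho),\qquad\Delta(b^2/\eta)=O(\delta\rho).$$

We need a finer estimate for $b$. The equation $HBe_3=e_3$ gives $b=-H_{23}/(H_{22}H_{33}-H_{23}^2)$, and the completion preserves these three entries. So (12) yields

$$\Delta b=-(1+O(\delta))W_{23}+O(\rho^2+|b|\rho).$$

Together with (27) and $\Lambda=O(\delta)$, this gives

$$\Delta(2b^2)\approx-4\gamma W_{13}+4(b^2/\eta)W_{33},\qquad\Delta(4\beta b^2/\eta)\approx-4(b^2/\eta)W_{33}.$$

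Adding the increments and using (26) and $\operatorname{tr}(W^2)\ge\|r\|^2$, we find

$$\Delta\Psi\le-2\operatorname{tr}(W^2)+W_{11}^2+W_{33}^2-\vartheta^2+C\delta\rho\mu\le-\tfrac12\rho^2+C\delta\rho\mu. \tag{28}$$

Suppose that $l>i$. Since $\min(a^2,b^2)\le|\gamma\eta|$, we have $\Psi_i\le C\Lambda\mu_2(i)$. At the index $l$, which follows an inner index, $|a|,|b|,|\alpha|,|\beta|\le|\eta|/4$. There $|\gamma|\le\min(|a|,|b|)$ and $|\lambda_2|\le|\alpha|+|\beta|+|\gamma|$, so $\mu_2(l)^2\le C\Psi_l$. Sum (28), apply Lemma 5(a) with $m=2$, and fix $\delta$ small. We obtain

$$\mu_2(l)^2+\sum_{k=i}^{l-1}\rho_k^2\le C\Lambda\mu_2(i). \tag{29}$$

This inequality is trivial if $l=i$.

*Step 3: the remaining indices.* Suppose that $l\le j$. By (29), $\mu_2(l)\le C\sqrt{\delta_2}\,\Lambda$. For small $\delta_2$, a diagonal corner entry of $Z_l$, say the first, must therefore exceed $\delta^2\Lambda$ in modulus.

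Let $Z\in\mathcal L$ be within $\delta^2\Lambda/2$ of $Z_l$. The matrix $Ze_1e_1^TZ/Z_{11}$ lies in $\Sigma_2$. The entries of its difference from $Z$ are $2\times2$ minors divided by $Z_{11}$. So (25) holds on this ball with $m=2$ and $C_0=C\delta^{-2}$.

For small $\delta_2$, Lemma 6 applies from the index $l$, with $\delta^2\Lambda/2$ in place of $\Lambda$. It gives $\sum_{k=l}^j\rho_k^2\le C\mu_2(l)^2$, and (29) completes the proof. □

**Theorem 3.** *Let Assumption 1 hold with $n=3$ and the tridiagonal pattern. There are $\tau,C>0$ such that every $\tau$-local run satisfies*

$$\|x_k-x^*\|_A\le\frac{C^k}{k!}\,\|x_0-x^*\|_A\qquad(k\ge0).$$

*For every prescribed $\{\phi_k\}\subset[0,1]$ and every $\tau>0$, some $\tau$-local run satisfies the reverse inequality with a constant $c>0$ in place of $C$.*

**Proof.** The reverse inequality follows from Theorem 1 with $\ell=2$. For the upper bound, it suffices to prove

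$$\#\{k:\rho_k>\epsilon\}\le C/\epsilon\qquad(\epsilon>0). \tag{30}$$

Indeed, the $j$th largest $q_k$ is then at most $C/j$, so any product of $k$ of the ratios is at most $C^k/k!$.

The sequence $V_k(0)\asymp\mu_3(k)^2$ is decreasing. Group the indices by the dyadic size of $V_k(0)^{1/2}$. Each group is an interval on which $\Lambda\le\mu_3(k)\le C_*\Lambda$, with $C_*$ fixed, and the values $\Lambda$ of the groups have a bounded sum. We show that each group contributes at most $C\Lambda/\epsilon$ to (30).

By (14), $\sum\rho_k^2\le C\Lambda^2$ over the group. In particular, a single index contributes at most $\rho_k/\epsilon\le C\Lambda/\epsilon$. With $K$ as in $(P_1)$, only a bounded number of indices have $\rho_k>\delta_2\Lambda/K$. Discard these, the two indices before each of them, and the last two indices of the group if it is finite. A bounded number of intervals remain. Let $[i,j]$ be a finite initial segment of one of them.

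If $\mu_2(i)>\delta_2\Lambda$, then $(P_1)$ gives $\sum_{k=i}^j\rho_k\le C\Lambda$, which is enough.

Otherwise, cut $[i,j]$ into halving pieces for $\mu_2$. On a piece with starting value $\mu$, Lemmas 7 and 5(b) give

$$\sum\rho_k^2\le C\Lambda\mu,\qquad\sum\rho_k^{1/2}\le C\Lambda\mu^{-1/2}.$$

The piece therefore contributes at most

$$\frac{C\Lambda}{\epsilon}\min\Big\{\frac\mu\epsilon,\ \Big(\frac\epsilon\mu\Big)^{1/2}\Big\}.$$

The values $\mu$ decrease by a factor of at least two, so these contributions sum to at most $C\Lambda/\epsilon$. This proves (30). □

## 6. Conclusions

Under Assumption 1, the sparsity graph decides whether the superlinear convergence of Algorithm 1 can be as slow as a power of $1/k!$. For block diagonal patterns it cannot, although we have not tried to find the best rate in that case. For every other chordal pattern and every objective, there are local runs with $q_k\ge c/k$, and a component of diameter $\ell$ allows $q_k\sim ck^{-\ell/(2\ell-2)}$. Exact Hessian–vector products along the step do not remove this obstruction, because it comes from the completion.

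The lower bound is exact for tridiagonal problems in three variables. We do not know whether the exponent $(n-1)/(2n-4)$ is exact for larger tridiagonal problems, and Remark 3 shows that the diameter alone does not determine the exact exponent for all graphs. The slow runs start from specially chosen data, and we make no claim about typical starting points.
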